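\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator{\dist}{dist}
\newcommand{\ov}{\overline}
\newcommand{\un}{\underline}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Optimal stopping and control with $f$-expectations when comparison fails: A coupled system of reflected BSDEs with jumps and irregular barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study optimal stopping, possibly combined with control of the driver, under the non-linear expectation of a BSDE with jumps that need not satisfy a comparison theorem. The problem is then time-inconsistent, and the usual reflected BSDE may give the wrong value. We work in any filtration carrying a Brownian motion and a jump measure with an intensity, such as a default time or a Poisson measure of infinite activity. The driver is stochastic Lipschitz, the payoff is merely optional, and the data are square integrable with a sufficiently large exponential weight. We prove that the best and the worst value form the unique solution of a coupled system of two reflected BSDEs, whose drivers depend on the right jumps of the solution. Up to closure, the attainable values are an interval together with the current payoff. For a single driver with bounded integrated Lipschitz coefficient, we also show that the monotonicity condition in the jump variable is necessary and sufficient for the usual reflected BSDE to give the value of every payoff.
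\end{abstract}

\noindent\textbf{Keywords:} Reflected BSDEs, optional barrier, default time, $f$-expectation, comparison theorem, time inconsistency.

\section{Introduction}

A backward stochastic differential equation (BSDE) with driver $f$, in the sense of Pardoux and Peng \cite{PP}, assigns to a payment $\xi$ due at time $\eta$ a value $\mathcal E^f_{\sigma,\eta}(\xi)$ at each earlier time $\sigma$. American options and dynamic risk measures lead to the problem
\begin{equation}\label{OS}
V(\sigma)=\esssup_{\eta\in\mathcal T_{[\sigma,T]}}\mathcal E^f_{\sigma,\eta}(L_\eta),
\end{equation}
where $L$ is a payoff process and $\eta$ runs over stopping times. For a Brownian filtration and a continuous payoff, $V$ solves the reflected BSDE (RBSDE) of El Karoui et al.\ \cite{EKPPQ} with driver $f$ and barrier $L$; see \cite{EQ}. Quenez and Sulem \cite{QS} added Poisson jumps, and Dumitrescu, Quenez and Sulem treated controls \cite{DQS16} and default \cite{DQS18}.

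The regularity of the payoff was removed in stages. Grigorova et al.\ dealt with right-upper semi-continuous payoffs in \cite{G17}, and with arbitrary optional payoffs in a general filtration in \cite{G20}. Possama\"i and Rodrigues \cite{PR} proved well-posedness of RBSDEs with optional barriers and stochastic Lipschitz drivers in great generality. Our starting point is the work of Elmansouri and El Otmani \cite{EE}, where the noise consists of a Brownian motion and a default time $\tau$ with intensity $\gamma$. They identify \eqref{OS} with an RBSDE for a regulated, right-upper semi-continuous payoff and a stochastic Lipschitz driver with bounded integrated coefficients.

All these identifications of $V$ rest on the comparison theorem, as does the recent work \cite{BLO,EOO}. With jumps, comparison is not a consequence of the Lipschitz condition \cite{BBP}, so an extra hypothesis going back to Royer \cite{Ro} is imposed. In the default model it requires $u\mapsto f(t,y,z,u)+\gamma_tu$ to be non-decreasing. This excludes standard valuation rules. The dynamic standard deviation principle, or pricing by an instantaneous Sharpe ratio $\kappa$ \cite{MPY,Pe}, has the driver $\pm\kappa\sqrt{|z|^2+\gamma_tu^2}$. It violates the hypothesis whenever $0<\gamma_t<\kappa^2$, that is, whenever default is rare. The RBSDE and problem \eqref{OS} both still make sense, but the link between them is lost. Accepting less after default may raise the value before default, so Bellman's principle fails.

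In this paper we determine the value of \eqref{OS} without any comparison hypothesis. We assume that the filtration carries a Brownian motion, that the jumps seen by the driver have an intensity, that the driver is stochastic Lipschitz, and that the data satisfy a weighted square integrability condition. The payoff is only optional, and the driver may be controlled. The main point is that the best value $\ov Y$ has to be computed together with the \emph{worst} value $\un Y$. We show that, up to closure, the values attainable at time $t$ are exactly the points of
\[
C_t=\{L_t\}\cup[\un Y_{t+},\ov Y_{t+}],
\]
and that $(\ov Y,\un Y)$ is the unique solution of a system of two RBSDEs, reflected on opposite sides of $L$ (Theorems \ref{T:exist} and \ref{T:main}). In the model of \cite{EE}, the driver of $\ov Y$ is
\begin{equation}\label{default}
\ov G_t=\max_{c\in\widehat C_t}\Big\{f(t,\ov Y_t,\ov Z_t,c-\ov Y_t)+\gamma_t\,(c-\ov Y_t-\ov U_t)\Big\},
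\end{equation}
where $\widehat C_t$ is the set $C_t$ that would result from a default at time $t$. The driver of $\un Y$ is the corresponding minimum. Under the monotonicity condition the system decouples, which gives the identification of $V$ in \cite{EE} with no path regularity and no bound on the integrated coefficients. When these coefficients are bounded, the condition is also necessary (Theorem \ref{T:sharp}). Throughout, the value is the supremum in \eqref{OS}, that is, the value under precommitment. We do not claim that it is attained.

The closest earlier approach is that of Karnam, Ma and Zhang \cite{KMZ}. For controlled multidimensional Brownian BSDEs, they trace time inconsistency to the lack of comparison and study the set of attainable values, in the spirit of the geometric dynamic programming of Soner and Touzi \cite{ST}. They describe this set as the zero set of an auxiliary value function with an additional state variable; see also \cite{IZ}. We take from these works the idea of following the attainable set. Bounding a non-monotone equation by a coupled pair goes back to M\"uller \cite{Mu} for ordinary differential equations, and our use of a squared distance comes from viability theory \cite{BQR}. To our knowledge, the system itself, its well-posedness, and the fact that its bounds are exact are new.

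Section \ref{S2} fixes the notation. Section \ref{S3} introduces the system and solves a truncated version of it. Section \ref{S4} proves a substitute for the comparison theorem. Section \ref{S5} constructs nearly optimal strategies and completes the proofs of the main results. Section \ref{S6} treats the monotonicity condition and two explicit examples. Standard estimates are collected in the Appendix.

\section{Preliminaries}\label{S2}

Let $T<\infty$ and let $(\Omega,\mathcal F,\mathbb F,\mathbb P)$ satisfy the usual conditions. It carries a $d$-dimensional $\mathbb F$-Brownian motion $B$, with $d\ge1$, and an integer-valued random measure
\[
\mu=\sum_{t\in J}\delta_{(t,e_t)}\quad\text{on }(0,T]\times E,\qquad\text{with compensator }\nu_t(de)\,dt,
\]
in the sense of \cite[Section II.1]{JS}. The space $E$ is Polish and $\nu_t(E)$ may be infinite. We write $\tilde\mu$ for the compensated measure. Since the compensator has no atom in time, a predictable RCLL process does not jump on the random set $J$.

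We write $\mathcal T_{[\sigma,T]}$ for the stopping times with values in $[\sigma,T]$. The abbreviation a.e.\ refers to $d\mathbb P\otimes dt$, and relations between drivers are meant a.e. A process is \emph{regulated} if its paths have finite left and right limits. We then set $\Delta_-Y=Y-Y_-$ and $\Delta_+Y=Y_+-Y$, with $Y_{0-}=Y_0$ and $Y_{T+}=Y_T$. Note that $Y_-=Y=Y_+$ a.e. The right-continuous part of a non-decreasing process $K$ is $K^*=K-\sum_{s<\cdot}\Delta_+K_s$.

For an optional process $w\ge0$, let $\widehat w_t(e)$ be its conditional expectation under the measure $\mathbb P(d\omega)\mu(\omega;dt,de)$, given $\mathcal P\otimes\mathcal B(E)$, where $\mathcal P$ is the predictable $\sigma$-field. Set $\nu_t(w)=\int_E\widehat w_t(e)\nu_t(de)$, so that
\begin{equation}\label{comp}
\E\sum_{t\in J}\phi_tw_t=\E\int_0^T\phi_t\,\nu_t(w)\,dt\qquad\text{for all predictable }\phi\ge0 .
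\end{equation}
The map $w\mapsto\nu(w)$ is additive and monotone, commutes with non-negative predictable factors, and satisfies the Cauchy--Schwarz inequality. For signed or vector-valued $w$ we put $|w|_\nu=\nu(|w|^2)^{1/2}$. For a function $u$ on $E$, the symbols $\nu(u)$ and $|u|_\nu$ denote its integral and its norm in $L^2(\nu_t)$. If $|w|_\nu<\infty$ a.e., then $\widehat w$ is defined by linearity and $|\widehat w|_\nu\le|w|_\nu$.

Each square integrable martingale $M$ with $M_0=0$ has the orthogonal decomposition \cite[Section III.4]{JS}
\begin{equation}\label{decomp}
M=\int_0^\cdot Z_s\,dB_s+\int_0^\cdot\!\!\int_EU_s(e)\,\tilde\mu(ds,de)+N,\qquad Z=\frac{d\langle M,B\rangle}{dt},\quad U=\widehat{\Delta M}.
\end{equation}
The pairs attached in this way to martingales $\ov M$ and $\un M$ are written $(\ov Z,\ov U)$ and $(\un Z,\un U)$. By the \emph{default model} we mean the case where $E$ is one point, $J=\{\tau\}\cap(0,T]$, $\nu_t(E)=\gamma_t$, and $N=0$ for every $M$. By \cite{Ku}, this includes the setting of \cite{EE}.

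Let $\alpha>0$ be a predictable process such that $A_t=\int_0^t\alpha_s^2ds$ is finite a.s. We fix $\beta\ge300$; this constant is not optimized. We use the following spaces.
\begin{itemize}
\item $\mathbb L^2_\beta(\sigma)$: the $\mathcal F_\sigma$-measurable $\xi$ with finite squared norm $\E[e^{\beta A_\sigma}\xi^2]$.
\item $\mathcal S^2_\beta$: the optional $Y$ with finite squared norm $\E\sup_{t\le T}e^{\beta A_t}|Y_t|^2$.
\item $\mathcal G$: the predictable $g$ with $\|g\|^2:=\E\int_0^Te^{\beta A_t}|g_t/\alpha_t|^2dt<\infty$. The same formula defines the norm of $\mathcal G^2=\mathcal G\times\mathcal G$.
\end{itemize}
For a scalar or vector-valued regulated process $Y$ whose martingale part has Brownian integrand $Z$, we set
\[
|Y|_\alpha^2=\alpha^2|Y|^2+|Z|^2+|\Delta_-Y|_\nu^2+|\Delta_+Y|_\nu^2,\qquad
\|Y\|_\beta^2=\E\int_0^Te^{\beta A_t}|Y|^2_\alpha\,dt .
\]

\section{Problem presentation}\label{S3}

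\subsection{The data and the attainable values}

The data are a payoff $L$ and a non-empty family $\mathfrak F$ of drivers. A driver is a real function $f(\omega,t,y,z,u)$ of $y\in\mathbb R$, $z\in\mathbb R^d$ and $u\in L^2(\nu_t(\omega))$ which maps predictable arguments to predictable processes. The following assumptions hold throughout.
\begin{itemize}
\item[\textbf{(H1)}] $L\in\mathcal S^2_{2\beta}$.
\item[\textbf{(H2)}] There is $\varphi\in\mathcal G$ such that every $f\in\mathfrak F$ satisfies $|f(t,0,0,0)|\le\varphi_t$ and
\[
|f(t,y,z,u)-f(t,y',z',u')|\le\alpha_t^2|y-y'|+\alpha_t|z-z'|+\alpha_t|u-u'|_\nu .
\]
\item[\textbf{(H3)}] If $f,f'\in\mathfrak F$ and $\Gamma\in\mathcal P$, then $f\one_\Gamma+f'\one_{\Gamma^c}\in\mathfrak F$.
\end{itemize}
Problem \eqref{OS} is the case $\mathfrak F=\{f\}$. For a controlled driver, $\mathfrak F$ consists of the maps $f(t,a_t,\cdot)$ with $a$ a predictable control. The stochastic Lipschitz condition of \cite{EE} implies the one in (H2), with the same $\alpha$.

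For $f\in\mathfrak F$ and $\xi\in\mathbb L^2_\beta(\eta)$, we denote by $\mathcal E^f_{t,\eta}(\xi)=X_t$ the solution in $\mathcal S^2_\beta$ of
\begin{equation}\label{bsde}
X_t=\xi+\int_t^\eta f(s,X_s,Z_s,U_s)\,ds-(M_\eta-M_t),\qquad t\le\eta,
\end{equation}
with $M,Z,U$ as in \eqref{decomp}; see the Appendix. The set of \emph{attainable values} at $\sigma\in\mathcal T_{[0,T]}$ is
\[
\mathcal R(\sigma)=\big\{\mathcal E^f_{\sigma,\eta}(L_\eta):\ f\in\mathfrak F,\ \eta\in\mathcal T_{[\sigma,T]}\big\}\subset\mathbb L^2_\beta(\sigma).
\]
It contains $L_\sigma$. Uniqueness for \eqref{bsde} and (H3) give two further properties.
\begin{itemize}
\item[(R1)] $\mathcal R(\sigma)$ is stable under pasting on events of $\mathcal F_\sigma$. The sets $\mathcal R(\sigma)$ and $\mathcal R(\sigma')$ have the same restrictions to $\{\sigma=\sigma'\}$.
\item[(R2)] If $\sigma\le\rho$, $f\in\mathfrak F$ and $\xi\in\mathcal R(\rho)$, then $\mathcal E^f_{\sigma,\rho}(\xi)\in\mathcal R(\sigma)$.
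\end{itemize}

\subsection{The case of drivers that do not depend on the solution}

Given $g=(\ov g,\un g)\in\mathcal G^2$, consider
\begin{equation}\label{sys}
\left\{
\begin{aligned}
\text{(i)}\ \ &\ov Y_t=L_T+\int_t^T\ov g_s\,ds+(\ov K_T-\ov K_t)-(\ov M_T-\ov M_t),\\
&\un Y_t=L_T+\int_t^T\un g_s\,ds-(\un K_T-\un K_t)-(\un M_T-\un M_t),\\
\text{(ii)}\ \ &\un Y_t\le L_t\le\ov Y_t,\qquad 0\le t\le T,\\
\text{(iii)}\ \ &\int_0^T\big(\ov Y_{s-}-\limsup_{r\uparrow s,\,r<s}L_r\big)\,d\ov K^*_s+\sum_{s<T}(\ov Y_s-L_s)\Delta_+\ov K_s=0,\\
&\int_0^T\big(\liminf_{r\uparrow s,\,r<s}L_r-\un Y_{s-}\big)\,d\un K^*_s+\sum_{s<T}(L_s-\un Y_s)\Delta_+\un K_s=0 .
\end{aligned}
\right.
\end{equation}
Here $\ov M,\un M$ are square integrable martingales. The processes $\ov K,\un K$ are optional, non-decreasing and square integrable, with predictable right-continuous parts. All four start from $0$.

These are two separate classical stopping problems. By \cite[Lemmas 3.1--3.3 and Theorem 3.1]{G20}, applied to the payoffs $L+\int_0^\cdot\ov g\,ds$ and $-L-\int_0^\cdot\un g\,ds$, whose suprema are square integrable, \eqref{sys} has a unique solution. It satisfies
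\begin{equation}\label{snell}
\ov Y_\sigma=\esssup_{\eta\in\mathcal T_{[\sigma,T]}}\E\Big[L_\eta+\int_\sigma^\eta\ov g_s\,ds\,\Big|\,\mathcal F_\sigma\Big],
\end{equation}
and $\un Y_\sigma$ is the analogous essential infimum with $\un g$. We write $Y[g]=(\ov Y,\un Y)$ and call such a pair \emph{admissible}. The next lemma is proved in the Appendix.

\begin{lemma}\label{L:lin}
Each admissible pair belongs to $\mathcal S^2_\beta$ and has $\|Y\|_\beta<\infty$. For $\delta g=g-g'$ and $\delta Y=Y[g]-Y[g']$,
\begin{equation}\label{lin}
\|\delta Y\|^2_\beta\le\frac{\|\delta g\|^2}{\beta-1},\qquad
\|\delta Y\|^2_\beta\le2\|\delta g\|\Big(\E\int_0^Te^{\beta A_t}|\delta Y_t|^2dA_t\Big)^{1/2}.
\end{equation}
\end{lemma}

\subsection{The coupled system}

For an admissible pair $Y$, set
\[
C_t=C_t(Y)=\{L_t\}\cup[\un Y_{t+},\ov Y_{t+}],\qquad D=\ov Y-\un Y .
\]
By \eqref{sys}, $\ov Y=L\vee\ov Y_+=\max C$ and $\un Y=L\wedge\un Y_+=\min C$. On $J$ we have $\Delta\ov M=\Delta_-\ov Y$ and $\Delta\un M=\Delta_-\un Y$.

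Let $\ov{\mathcal W}(Y)$ be the set of optional processes $w\geq0$ such that $\ov Y_t-w_t\in C_t$ for all $t$ and $\nu(w)<\infty$ a.e. One may read $w_t$ as the amount given up if a jump occurs at $t$. Define $\un{\mathcal W}(Y)$ in the same way by the condition $\un Y_t+w_t\in C_t$. Both sets contain $0$. Their elements satisfy $w^2\le wD\le wD_-+w|\Delta_-D|$, hence
\begin{equation}\label{w2}
|w|_\nu^2\le2D_-\,\nu(w)+|\Delta_-D|^2_\nu<\infty .
\end{equation}
We may therefore define
\begin{align*}
\ov F(f,w)&=f(\cdot,\ov Y_-,\ov Z,\ov U-\widehat w)-\nu(w),&
\ov G(Y)&=\esssup_{f\in\mathfrak F,\ w\in\ov{\mathcal W}(Y)}\ov F(f,w),\\
\un F(f,w)&=f(\cdot,\un Y_-,\un Z,\un U+\widehat w)+\nu(w),&
\un G(Y)&=\essinf_{f\in\mathfrak F,\ w\in\un{\mathcal W}(Y)}\un F(f,w).
\end{align*}
The essential bounds are taken for $d\mathbb P\otimes dt$, and we put $G=(\ov G,\un G)$. Replacing $L$ by $-L$ and each $f$ by $-f(t,-y,-z,-u)$ exchanges the upper and lower objects, so we often treat only the upper ones.

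\begin{definition}
A \emph{solution of the coupled system} is an admissible pair $Y$ which solves \eqref{sys} with $g=G(Y)$.
\end{definition}

\begin{theorem}\label{T:exist}
Under \textup{(H1)--(H3)}, the coupled system has a unique solution.
\end{theorem}

The proof starts in Section \ref{S:trunc} and ends in Section \ref{S:end}. We first make $G$ explicit in two cases.

\begin{proposition}\label{P:explicit}
Let $Y$ be admissible.
\begin{itemize}
\item[(i)] If $L$ is right-continuous, then so is $Y$, and $C=[\un Y,\ov Y]$. In the definitions of $\ov G$ and $\un G$, the function $\widehat w$ ranges over all predictable $v$ with $0\le v\le D_-+\ov U-\un U$ and $\nu(v)<\infty$.
\item[(ii)] In the default model with $\mathfrak F=\{f\}$, formula \eqref{default} holds on $\{\gamma>0\}$ with $\widehat C=\{\widehat L\}\cup[\widehat{\un Y_+},\widehat{\ov Y_+}]$. The driver $\un G$ is given by the same formula with a minimum and with $(\un Y,\un Z,\un U)$. On $\{\gamma=0\}$ both drivers reduce to $f$.
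\end{itemize}
\end{proposition}

\begin{proof}
(i) Right limits in \eqref{sys}(ii) give $\un Y_+\le L\le\ov Y_+$, so $Y=Y_+$. The constraint on $w$ becomes $0\le w\le D$, which implies $0\le\widehat w\le\widehat D=D_-+\ov U-\un U$. Conversely, given $v$, take $w_t=\one_J(t)D_t\,v_t(e_t)/\widehat D_t(e_t)$, with $0/0=0$.

(ii) If $\zeta$ is bounded and optional, the compensated version of $\zeta_\tau\one_{\{\tau\le t\}}$ is a martingale with jump $\zeta_\tau$ at $\tau$. Since $N=0$ in \eqref{decomp}, we get $\zeta_\tau=\widehat\zeta_\tau$ on $\{\tau\le T\}$. By truncation this extends to finite optional $\zeta$. Moreover, a predictable relation holds a.s.\ at $\tau$ if and only if it holds a.e.\ on $\{\gamma>0\}$. Hence $c=\ov Y_-+\ov U-\widehat w$ ranges over the predictable selections of $\widehat C$. Countably many of them are dense in $\widehat C$ at each point, so the essential supremum is the pointwise maximum.
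\end{proof}

\subsection{Existence and uniqueness for truncated systems}\label{S:trunc}

The term $\nu(w)$ is an $L^1$ norm, whereas Lemma \ref{L:lin} controls $L^2$ norms. To compare them, we limit the rate of the jumps at which something is given up. For integers $n\ge0$, let
\[
\ell^n=n\alpha^2\one_{\{A\le n\}},\qquad
\ov{\mathcal W}^n(Y)=\big\{w\in\ov{\mathcal W}(Y):\ \nu(\one_{\{w>0\}})\le\ell^n\big\}.
\]
Note that $\int_0^T\ell^n_t\,dt\le n^2$. Define $\un{\mathcal W}^n(Y)$ likewise, and define $G^n=(\ov G^n,\un G^n)$ as $G$ with these smaller sets. The driver $G^0$ uses only $\widehat w=0$, and $G^n=G^0$ on $\{A>n\}$. Finally, put
\[
\Theta(Y)=\alpha^2D_-+\alpha|\Delta_-D|_\nu,\qquad r_n=\frac1n+\one_{\{A>n\}}\quad(n\ge1).
\]
Then
\begin{equation}\label{theta}
0\le\Theta(Y)\le2\alpha|Y|_\alpha,\qquad|\Theta(Y)-\Theta(Y')|\le2\alpha|Y-Y'|_\alpha .
\end{equation}

\begin{lemma}\label{L:driver}
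Let $Y,Y'$ be admissible. The following statements and their lower counterparts hold.
\begin{itemize}
\item[(i)] $\ov G^0(Y)\le\ov G^n(Y)\le\ov G^{n+1}(Y)\le\ov G(Y)\le\ov G^0(Y)+\Theta(Y)$. All these processes are bounded in absolute value by $\varphi+4\alpha|Y|_\alpha$.
\item[(ii)] $\ov G(Y)-\ov G^n(Y)\le r_n\Theta(Y)$ for $n\ge1$. In particular $\ov G^n(Y)\to\ov G(Y)$ in $\mathcal G$.
\item[(iii)] With $a=(\alpha^2+\ell^n)^{1/2}$, we have $|\ov G^n(Y)-\ov G^n(Y')|\le10\,a\,|Y-Y'|_a$.
\item[(iv)] $\ov G^n(Y)$ is a limit in $\mathcal G$ of processes $\ov F(f,w)$ with $f\in\mathfrak F$ and $w\in\ov{\mathcal W}^n(Y)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By \eqref{w2}, $\alpha|w|_\nu\le\frac12\nu(w)+\Theta$. Therefore
\begin{equation}\label{coerc}
\ov F(f,w)\le\ov F(f,0)+\Theta-\tfrac12\nu(w).
\end{equation}
Also $|\ov F(f,0)|\le\varphi+\sqrt3\,\alpha|Y|_\alpha$. Together with \eqref{theta}, this proves (i).

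(ii) On $\{A>n\}$ use (i). Fix $(f,w)$. On $\{\nu(w)\ge2\Theta\}$, \eqref{coerc} gives $\ov F(f,w)\le\ov G^0$. On the predictable set $\Gamma=\{A\le n,\ \nu(w)<2\Theta\}$, put $\varepsilon=2\Theta/(n\alpha^2)>0$, and let $w'=w\one_\Gamma\one_{\{w>\varepsilon\}}$. On $\Gamma$ we have $\nu(\one_{\{w'>0\}})\le\nu(w)/\varepsilon\le n\alpha^2$, so $w'\in\ov{\mathcal W}^n(Y)$. There the remainder $q=w-w'$ lies in $[0,\varepsilon]$, and
\[
\ov F(f,w)-\ov F(f,w')\le\alpha|q|_\nu-\nu(q)\le\alpha\sqrt{\varepsilon\nu(q)}-\nu(q)\le\frac{\alpha^2\varepsilon}{4}=\frac{\Theta}{2n}.
\]

(iii) Let $w\in\ov{\mathcal W}^n(Y)$ and $c=\ov Y-w$. Put $c'=L$ where $c=L$. Elsewhere let $c'$ be the projection of $c$ onto $[\un Y'_+,\ov Y'_+]$. Set $w'=(\ov Y'-c')\one_{\{w>0\}}$. With $\delta Y=Y-Y'$ and $j=|\Delta_-\delta Y|+|\Delta_+\delta Y|$,
\[
|w-w'|\le\one_{\{w>0\}}\big(|\delta Y|+|\delta Y_+|\big)\le2\,\one_{\{w>0\}}\big(|\delta Y_-|+j\big).
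\]
Since $\nu(\one_{\{w>0\}})\le a^2$, it follows that
\[
|w-w'|_\nu\le2\big(a|\delta Y|+|j|_\nu\big),\qquad\nu(|w-w'|)\le a\,|w-w'|_\nu .
\]
Hence $w'\in\ov{\mathcal W}^n(Y')$. By (H2), $\ov F(f,w)$ computed at $Y$ and $\ov F(f,w')$ computed at $Y'$ differ by at most
\[
5a\big(a|\delta Y|+|\delta Z|+|j|_\nu\big)\le10\,a\,|\delta Y|_a .
\]
Take the essential supremum and exchange $Y$ and $Y'$.

(iv) Both $f$ and $w$ can be pasted along predictable sets, so the family of the $\ov F(f,w)$ is stable under maxima. It thus contains a sequence which starts from some $\ov F(f,0)$ and increases a.e.\ to $\ov G^n(Y)$. Dominated convergence applies by (i).
\end{proof}

\begin{proposition}\label{P:trunc}
For each $n\ge0$ there is a unique $g^n\in\mathcal G^2$ such that $Y^n=Y[g^n]$ satisfies $g^n=G^n(Y^n)$. Moreover $\sup_n\|g^n\|<\infty$, and $h^n:=r_n\Theta(Y^n)$ tends to $0$ in $\mathcal G$.
\end{proposition}

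\begin{proof}
By Lemmas \ref{L:lin} and \ref{L:driver}(i), $\Psi_n(g)=G^n(Y[g])$ maps $\mathcal G^2$ into itself. Replace $\alpha$ by $a=(\alpha^2+\ell^n)^{1/2}$ in all the norms. As $\alpha^2\le a^2\le(n+1)\alpha^2$ and $A$ increases by at most $n^2$, the new norms are equivalent to the old ones and (H1) is preserved. So Lemma \ref{L:lin} holds for them. By Lemma \ref{L:driver}(iii), $\Psi_n$ has squared Lipschitz constant at most $200/(\beta-1)<1$ in the new norm. It therefore has a unique fixed point.

In the original norms,
\[
\|g^n\|\le\sqrt2\,\|\varphi\|+4\sqrt2\,\|Y^n\|_\beta,\qquad
\|Y^n\|_\beta\le\|Y[0]\|_\beta+\frac{\|g^n\|}{\sqrt{\beta-1}} .
\]
Since $32<\beta-1$, both sequences are bounded. By \eqref{theta}, so is $\|\Theta(Y^n)\|$.

For $s\geq0$ let $\tau_s=\inf\{t:A_t>s\}\wedge T$, so that $\{A>n\}=(\tau_n,T]$. If $g=g^0$ on this set, then $Y[g]=Y^0$ on $[\tau_n,T]$ by \eqref{snell}, and hence $\Psi_n(g)=G^0(Y^0)=g^0$ on $\{A>n\}$. The closed set of such $g$ is thus invariant under $\Psi_n$, and it contains $g^n$. Consequently
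\[
h^n=\tfrac1n\Theta(Y^n)+\one_{\{A>n\}}\Theta(Y^0)\longrightarrow0\quad\text{in }\mathcal G.\qedhere
\]
\end{proof}

\section{A two-sided comparison principle}\label{S4}

The following result replaces the comparison theorem. The upper and the lower bound have to be proved together.

\begin{theorem}\label{T:comp}
Let $Y=Y[g]$ be admissible, and let $h\in\mathcal G$, $h\ge0$, satisfy
\[
\ov g\ge\ov G(Y)-h,\qquad\un g\le\un G(Y)+h .
\]
Then, for all $b\in[5,\beta]$, $\sigma\in\mathcal T_{[0,T]}$ and $\xi$ in the closure of $\mathcal R(\sigma)$ in $\mathbb L^2_\beta(\sigma)$,
\[
\E\big[e^{bA_\sigma}\dist(\xi,C_\sigma)^2\big]\le\E\int_\sigma^Te^{bA_t}|h_t/\alpha_t|^2dt .
\]
\end{theorem}

\begin{proof}
By continuity we may take $\xi=X_\sigma$, where $X=\mathcal E^f_{\cdot,\eta}(L_\eta)$. Let $M,Z,U$ be as in \eqref{bsde}, and put $f^X=f(\cdot,X_-,Z,U)$. We work on $[\sigma,\eta]$.

\medskip\noindent\textbf{Step 1: It\^o's formula.}
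Let $\ov S$ and $\un S$ be the right limits of the stopped processes $\ov Y_{\cdot\wedge\eta}$ and $\un Y_{\cdot\wedge\eta}$. They are RCLL semimartingales. They have the dynamics \eqref{sys}(i), with $\ov K$ and $\un K$ replaced by the right limits of their stopped versions. Set
\[
P=(X-\ov S)^+,\qquad Q=(\un S-X)^+,\qquad R=P-Q,\qquad c=X-R .
\]
Then $PQ=0$ and $R_\eta=0$. For $t<\eta$, $c_t$ is the projection of $X_t$ onto $[\un Y_{t+},\ov Y_{t+}]$, while $c_\eta=L_\eta$. So $c\in C$ on $[\sigma,\eta]$, and $\dist(X_\sigma,C_\sigma)\le|R_\sigma|$. Let $\ov w=\ov Y-c$ and $\un w=c-\un Y$ on $(\sigma,\eta]$, and let both vanish elsewhere.

The function $x\mapsto(x^+)^2$ is convex with a Lipschitz derivative. The Meyer--It\^o formula \cite[Section IV.7]{Pr} therefore gives
\begin{equation}\label{itoR}
\begin{aligned}
d(R^2)={}&\big[2P_-(\ov g-f^X)+\one_{\{P_->0\}}|Z-\ov Z|^2\big]dt+2P_-\,d(M-\ov M)\\
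&+\big[2Q_-(f^X-\un g)+\one_{\{Q_->0\}}|Z-\un Z|^2\big]dt+2Q_-\,d(\un M-M)+dI .
\end{aligned}
\end{equation}
The process $I$ is non-decreasing. It collects the reflection terms, the jump corrections, and the rest of the continuous quadratic variations. It is locally integrable, by \eqref{itoR} and $\E\sup R^2<\infty$.

\medskip\noindent\textbf{Step 2: The jumps of $I$ on $J$.}
On $J\cap\{P_->0\}$ we have $X_--\ov Y_-=R_-$ and $X-\ov Y=R-\ov w$. Hence
\begin{equation}\label{jumpM}
\Delta(M-\ov M)=\Delta R-\ov w .
\end{equation}
In the same way, $\Delta(M-\un M)=\Delta R+\un w$ on $J\cap\{Q_->0\}$. Taking jumps in \eqref{itoR}, we obtain
\[
\Delta I=(\Delta R)^2+2P_-\ov w+2Q_-\un w\qquad\text{on }J\cap(\sigma,\eta].
\]
By \eqref{comp}, the compensator of $I$ dominates the measure
\begin{equation}\label{compI}
\big[\,|\Delta R|_\nu^2+2P_-\nu(\ov w)+2Q_-\nu(\un w)\big]dt .
\end{equation}
In particular this density is finite a.e. Thus $\ov w\one_{\{P_->0\}}\in\ov{\mathcal W}(Y)$ and $\un w\one_{\{Q_->0\}}\in\un{\mathcal W}(Y)$.

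\medskip\noindent\textbf{Step 3: The drift.}
On $\{P_->0\}$, \eqref{jumpM} yields $U=\ov U-\widehat{\ov w}+\widehat{\Delta R}$. By (H2) and the definition of $\ov G$,
\[
f^X\le\ov g+h+\nu(\ov w)+\alpha^2P+\alpha|Z-\ov Z|+\alpha|\Delta R|_\nu .
\]
Add the $dt$-terms of \eqref{itoR} to \eqref{compI}. The terms in $\nu(\ov w)$ cancel, and on $\{P_->0\}$ the sum is at least
\[
|Z-\ov Z|^2+|\Delta R|_\nu^2-2P\big(h+\alpha^2P+\alpha|Z-\ov Z|+\alpha|\Delta R|_\nu\big)\ \ge\ -5\alpha^2R^2-|h/\alpha|^2 .
\]
The same lower bound holds on $\{Q_->0\}$ by symmetry, and on $\{R_-=0\}$ the sum is non-negative. Since $b\ge5$, the process
\[
e^{bA}R^2+\int_\sigma^\cdot e^{bA_t}|h_t/\alpha_t|^2dt
\]
is a local submartingale on $[\sigma,\eta]$. Its supremum is integrable because $b\le\beta$. Comparing its expectations at $\sigma$ and $\eta$ proves the claim.
\end{proof}

\section{The coupled system and optimal stopping with $\mathcal E^f$-expectations}\label{S5}

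\subsection{Construction of strategies}

Without monotonicity, an inequality obtained at a later time says nothing about an earlier time. We therefore approximate target values in norm. For $x\in\mathbb L^2_\beta(\sigma)$, set
\[
\mathfrak e(\sigma,x)=\essinf_{\xi\in\mathcal R(\sigma)}e^{\beta A_\sigma}|x-\xi|^2,\qquad\mathfrak d(\sigma,x)=\E\,\mathfrak e(\sigma,x).
\]
By (R1), $\mathfrak d(\sigma,x)$ is the squared distance from $x$ to $\mathcal R(\sigma)$ in $\mathbb L^2_\beta(\sigma)$, so it is continuous in $x$. Also by (R1), $\mathfrak e(\sigma,x)=\mathfrak e(\sigma',x')$ on $\{\sigma=\sigma',\,x=x'\}$.

Suppose that $X\in\mathcal S^2_\beta$ solves a BSDE on $[\sigma,\rho]$ with driver $f+h$, where $f\in\mathfrak F$ and $h\in\mathcal G$. Comparing $X$ with $\mathcal E^f_{\cdot,\rho}(\xi)$ for $\xi\in\mathcal R(\rho)$, by (R2) and Lemma \ref{L:bsde}(i) of the Appendix, we get
\begin{equation}\label{prop}
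\mathfrak d(\sigma,X_\sigma)\le\mathfrak d(\rho,X_\rho)+\|h\one_{(\sigma,\rho]}\|^2 .
\end{equation}
The constant in front of $\mathfrak d(\rho,X_\rho)$ is $1$, so this estimate can be iterated any number of times.

The next lemma uses the approximate contact times of classical optimal stopping; compare \cite{Ma,G17}.

\begin{lemma}\label{L:stop}
Let $Y$ be admissible, $\lambda>0$ and $\sigma\in\mathcal T_{[0,T]}$. Put $O=\{\ov Y\le L+\lambda e^{-\beta A/2}\}$ and $\theta=\inf\{t\ge\sigma:t\in O\}$. Then $\theta\le T$, $\ov K_\theta=\ov K_\sigma$, and $\mathfrak e(\theta,\ov Y_\theta)\le\lambda^2$.
\end{lemma}

\begin{proof}
We have $T\in O$. On $[\sigma,\theta)$ we have $\ov Y>L+\lambda e^{-\beta A/2}$, so $\ov Y_{s-}>\limsup_{r\uparrow s,\,r<s}L_r$ for $s\in(\sigma,\theta]$. Hence \eqref{sys}(iii) gives $\ov K_\theta=\ov K_\sigma$.

On $\{\theta\in O\}$ the last claim follows from $L_\theta\in\mathcal R(\theta)$. On $\Lambda=\{\theta\notin O\}$, we have $\ov Y_{\theta+}=\ov Y_\theta$, and the optional set $O\cap(\theta,\theta+1/k]$ has non-empty sections. By the section theorem, this set contains the graph of a stopping time $\eta'_k$ with $\mathbb P(\Lambda\cap\{\eta'_k=\infty\})\le2^{-k}$. Let $\eta_k=\eta_k'\wedge(\theta+1/k)\wedge T$. By the Borel--Cantelli lemma,
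\[
\limsup_k|L_{\eta_k}-\ov Y_\theta|\le\lambda e^{-\beta A_\theta/2}\quad\text{a.s.\ on }\Lambda .
\]
By the conditional reverse Fatou lemma, the same bound holds with $\E[L_{\eta_k}|\mathcal F_\theta]$ in place of $L_{\eta_k}$. By Lemma \ref{L:bsde}(ii), it then holds along a subsequence for $\mathcal E^f_{\theta,\eta_k}(L_{\eta_k})\in\mathcal R(\theta)$, with any fixed $f\in\mathfrak F$.
\end{proof}

\begin{proposition}\label{P:attain}
Let $Y=Y[g]$, where $g=G(Y)$ or $g=G^n(Y)$ for some $n\ge0$. For every $\sigma\in\mathcal T_{[0,T]}$, each $\mathcal F_\sigma$-measurable $x$ with $x\in C_\sigma$ a.s.\ belongs to the closure of $\mathcal R(\sigma)$.
\end{proposition}

\begin{proof}
Call such a pair $(\sigma,x)$ a \emph{state}, and fix $\varepsilon>0$. By Lemma \ref{L:driver}(ii) and (iv), there are an integer $m$, drivers $\ov f,\un f\in\mathfrak F$, and $\ov w\in\ov{\mathcal W}^m(Y)$, $\un w\in\un{\mathcal W}^m(Y)$ such that
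\[
h:=|\ov g-\ov F(\ov f,\ov w)|+|\un g-\un F(\un f,\un w)|\qquad\text{satisfies}\qquad\|h\|^2\le\varepsilon .
\]
By \eqref{comp}, the set $J'=J\cap\{\ov w+\un w>0\}$ has at most $2m^2$ points on average, so it is a.s.\ finite. Write $\sigma^\sharp=\inf\{t>\sigma:t\in J'\}\wedge T$.

In Steps 1--3 we show that, for every state $(\sigma,x)$ and every $\lambda>0$, there is a state $(\sigma',x')$ with
\begin{equation}\label{claim}
\sigma'\ge\sigma^\sharp,\qquad\mathfrak d(\sigma,x)\le\mathfrak d(\sigma',x')+\|h\one_{(\sigma,\sigma']}\|^2+2\lambda^2 .
\end{equation}

\medskip\noindent\textbf{Step 1: Moving to an endpoint by a Brownian lottery.}
On $\{x=L_\sigma\}$ replace the state by $(T,L_T)$. This does not change $\mathfrak d$, and \eqref{claim} for the new state implies \eqref{claim} for the old one. So we may assume that $x=p\ov Y_{\sigma+}+(1-p)\un Y_{\sigma+}$, with $p\in[0,1]$ measurable for $\mathcal F_\sigma$. Let $\Phi$ be the standard normal distribution function, and set $\rho_k=\sigma+(T-\sigma)/k$,
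\[
\Gamma_k=\Big\{\sigma<T,\ \Phi\Big(\frac{B^1_{\rho_k}-B^1_\sigma}{\sqrt{\rho_k-\sigma}}\Big)\le p\Big\},\qquad
\xi_k=\ov Y_{\rho_k}\one_{\Gamma_k}+\un Y_{\rho_k}\one_{\Gamma_k^c}.
\]
On $\{\sigma<T\}$ we have $\mathbb P(\Gamma_k|\mathcal F_\sigma)=p$, and on $\{\sigma=T\}$ we have $\xi_k=x$. Therefore
\[
\big|\E[\xi_k|\mathcal F_\sigma]-x\big|\le\E\big[\,|Y_{\rho_k}-Y_{\sigma+}|\,\big|\,\mathcal F_\sigma\big]\longrightarrow0\quad\text{in }\mathbb L^2_\beta(\sigma).
\]
By Lemma \ref{L:bsde}(ii), $\mathcal E^f_{\sigma,\rho_k}(\xi_k)\to x$ in the same space, for any fixed $f\in\mathfrak F$. Apply \eqref{prop} with no error term, and take $(\varsigma,y)=(\rho_k,\xi_k)$ with $k$ large. This is a state with
\begin{equation}\label{step1}
\varsigma\ge\sigma,\qquad y\in\{\ov Y_\varsigma,\un Y_\varsigma\},\qquad\mathfrak d(\sigma,x)\le\mathfrak d(\varsigma,y)+\lambda^2 .
\end{equation}

\medskip\noindent\textbf{Step 2: Following the endpoint.}
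We describe the construction on the event $\{y=\ov Y_\varsigma\}\in\mathcal F_\varsigma$. On its complement we use the lower objects, and we paste the two drivers by (H3).

Let $\theta$ be the time of Lemma \ref{L:stop} started from $\varsigma$, and let $\rho=\theta\wedge\varsigma^\sharp$. For $t\in[\varsigma,\rho]$ put
\[
W_t=\sum_{s\in J,\ \varsigma<s\le t}\ov w_s,\qquad X_t=\ov Y_t-W_t .
\]
The sum has at most one non-zero term, at $s=\varsigma^\sharp$. Hence $X_\varsigma=y$, $X=\ov Y$ on $[\varsigma,\rho)$, and $X_\rho\in C_\rho$. The process $\widetilde W=W-\int_\varsigma^\cdot\nu_s(\ov w)\,ds$ is a purely discontinuous martingale on $[\varsigma,\rho]$. It is square integrable, because its only jump is at most $\sup D$. Since $\ov K$ is constant on $[\varsigma,\rho]$,
\[
dX=-\big(\ov g+\nu(\ov w)\big)dt+d(\ov M-\widetilde W).
\]
The martingale $\ov M-\widetilde W$ has integrands $(\ov Z,\ov U-\widehat{\ov w})$, and
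\[
\big|\ov g+\nu(\ov w)-\ov f(\cdot,X_-,\ov Z,\ov U-\widehat{\ov w})\big|=|\ov g-\ov F(\ov f,\ov w)|\le h .
\]
So \eqref{prop} gives
\begin{equation}\label{step2}
\mathfrak d(\varsigma,y)\le\mathfrak d(\rho,X_\rho)+\|h\one_{(\varsigma,\rho]}\|^2 .
\end{equation}

\medskip\noindent\textbf{Step 3: Stopping.}
On $\{\rho<\varsigma^\sharp\}$, the state $(\rho,X_\rho)$ is $(\theta,\ov Y_\theta)$ or its lower counterpart. There $\mathfrak e(\rho,X_\rho)\le\lambda^2$ by Lemma \ref{L:stop}. Let $(\sigma',x')=(T,L_T)$ on this event, and $(\sigma',x')=(\rho,X_\rho)$ on its complement. Then $\sigma'\ge\varsigma^\sharp\ge\sigma^\sharp$ and $\mathfrak d(\rho,X_\rho)\le\mathfrak d(\sigma',x')+\lambda^2$. With \eqref{step1} and \eqref{step2}, this proves \eqref{claim}.

\medskip\noindent\textbf{Step 4: Iteration.}
Apply \eqref{claim} repeatedly, with $2\lambda^2=2^{-k}\varepsilon$ at the $k$-th stage. The time intervals are disjoint, so the resulting states $(\sigma_k,x_k)$ satisfy
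\[
\mathfrak d(\sigma,x)\le\mathfrak d(\sigma_k,x_k)+\|h\|^2+\varepsilon\le\E\big[e^{\beta A_{\sigma_k}}D_{\sigma_k}^2\big]+2\varepsilon .
\]
Here we used $L_{\sigma_k}\in\mathcal R(\sigma_k)$ and $|x_k-L_{\sigma_k}|\le D_{\sigma_k}$. Since $J'$ is finite, almost surely $\sigma_k=T$ for large $k$. As $D_T=0$ and $D\in\mathcal S^2_\beta$, dominated convergence gives $\mathfrak d(\sigma,x)\le2\varepsilon$. Finally, let $\varepsilon\to0$.
\end{proof}

\subsection{The main result}\label{S:end}

\begin{theorem}\label{T:main}
Assume \textup{(H1)--(H3)}, and let $Y$ be the solution of the coupled system. For every $\sigma\in\mathcal T_{[0,T]}$, the closure of $\mathcal R(\sigma)$ in $\mathbb L^2_\beta(\sigma)$ is the set of $\mathcal F_\sigma$-measurable random variables with values a.s.\ in
\[
\{L_\sigma\}\cup[\un Y_{\sigma+},\ov Y_{\sigma+}].
\]
In particular,
\[
\ov Y_\sigma=\esssup_{f\in\mathfrak F,\ \eta\in\mathcal T_{[\sigma,T]}}\mathcal E^f_{\sigma,\eta}(L_\eta),\qquad
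\un Y_\sigma=\essinf_{f\in\mathfrak F,\ \eta\in\mathcal T_{[\sigma,T]}}\mathcal E^f_{\sigma,\eta}(L_\eta).
\]
\end{theorem}

\begin{proof}[Proof of Theorems \ref{T:exist} and \ref{T:main}]
\textbf{Step 1: Identification and uniqueness.}
Let $Y$ be any solution. Theorem \ref{T:comp} with $h=0$ gives one inclusion, and Proposition \ref{P:attain} gives the other. The two formulas follow because $\ov Y=\max C$ and $\un Y=\min C$. They determine $Y$ at every stopping time, hence up to indistinguishability. The integrands $Z$ and $U$ are determined by $Y$, and so is $G(Y)$. The martingales and the reflection processes are then determined by \eqref{sys}.

\medskip\noindent\textbf{Step 2: The pairs $Y^n$ form a Cauchy sequence.}
Take $Y^n,g^n,h^n$ from Proposition \ref{P:trunc}, with $n\geq1$. By Lemma \ref{L:driver}(ii), Theorem \ref{T:comp} applies to $Y^n$ with $h=h^n$. By Proposition \ref{P:attain}, we may use it with $\xi=\ov Y^m_\sigma$ and with $\xi=\un Y^m_\sigma$. This bounds $(\ov Y^m_\sigma-\ov Y^n_\sigma)^+$ and $(\un Y^n_\sigma-\un Y^m_\sigma)^+$. Exchanging $m$ and $n$, we find, for $b=\beta-1$,
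\[
\E\big[e^{bA_\sigma}|Y^n_\sigma-Y^m_\sigma|^2\big]\le2\,\E\int_\sigma^Te^{bA_t}\frac{|h^n_t|^2+|h^m_t|^2}{\alpha_t^2}\,dt .
\]
Take $\sigma=\tau_s=\inf\{t:A_t>s\}\wedge T$, multiply by $e^s$, and integrate over $s>0$. The change of variable $s=A_t$ on the left and Fubini's theorem on the right give
\[
\E\int_0^Te^{\beta A_t}|Y^n_t-Y^m_t|^2dA_t\le2\big(\|h^n\|^2+\|h^m\|^2\big)\longrightarrow0 .
\]
Since $(g^n)$ is bounded, the second estimate in \eqref{lin} shows that $\|Y^n-Y^m\|_\beta\to0$.

\medskip\noindent\textbf{Step 3: Passage to the limit.}
By \eqref{theta}, $\Theta(Y^n)$ converges in $\mathcal G$ to some $\Theta^\infty$. For $n\ge k\ge1$, Lemma \ref{L:driver}(i) and (ii) give
\begin{equation}\label{gk}
\|g^n-G^k(Y^n)\|\le\sqrt2\,\|r_k\Theta(Y^n)\| .
\end{equation}
For fixed $k$, the sequence $(G^k(Y^n))_n$ is Cauchy by Lemma \ref{L:driver}(iii). Hence
\[
\limsup_{n,m\to\infty}\|g^n-g^m\|\le2\sqrt2\,\|r_k\Theta^\infty\|,
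\]
and the right side tends to $0$ as $k\to\infty$. Thus $g^n$ converges to some $g\in\mathcal G^2$. Set $Y=Y[g]$, so that $\|Y^n-Y\|_\beta\to0$ by \eqref{lin}. Letting $n\to\infty$ in \eqref{gk} gives $\|g-G^k(Y)\|\le\sqrt2\,\|r_k\Theta^\infty\|$. Letting $k\to\infty$ and using Lemma \ref{L:driver}(ii), we obtain $g=G(Y)$.
\end{proof}

\begin{remark}
Control without stopping is a special case. Let $A_T$ be bounded, $\xi\in L^2(\mathcal F_T)$ and $f_0\in\mathfrak F$, and take $L=\mathcal E^{f_0}_{\cdot,T}(\xi)$. Stopping then amounts to switching to $f_0$, so $\mathcal R(\sigma)=\{\mathcal E^f_{\sigma,T}(\xi):f\in\mathfrak F\}$.
\end{remark}

\section{The monotonicity condition and two examples}\label{S6}

\subsection{When the usual RBSDE gives the value}

Let $\mathfrak F=\{f\}$. The truncated system with $n=0$ is decoupled, and $\ov Y^0$ is the solution of the usual RBSDE with driver $f$ and lower barrier $L$. We write the monotonicity condition in the form used by Geiss and Steinicke \cite{GS}.
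\begin{itemize}
\item[\textbf{(H4)}] For all $y,z$ and all predictable functions $u$ and $v\ge0$ with $|u|_\nu+|v|_\nu+\nu(v)<\infty$,
\[
f(t,y,z,u_t-v_t)\le f(t,y,z,u_t)+\nu_t(v)\quad\text{a.e.}
\]
\end{itemize}
By continuity, the null set can be chosen independently of $(y,z)$. In the default model, (H4) says that $u\mapsto f(t,y,z,u)+\gamma_tu$ is non-decreasing, and it follows from the hypothesis of the same name in \cite{EE}.

\begin{theorem}\label{T:sharp}
Assume \textup{(H1)} and \textup{(H2)} with $\mathfrak F=\{f\}$, and let $V$ be the value \eqref{OS}.
\begin{itemize}
\item[(i)] For every $\sigma$, $\ov Y^0_\sigma\le V(\sigma)$. Under \textup{(H4)} equality holds.
\item[(ii)] Suppose that $A_T$ is bounded. If $\ov Y^0_\sigma=V(\sigma)$ for every $\sigma$ and every RCLL payoff satisfying \textup{(H1)}, then \textup{(H4)} holds.
\end{itemize}
\end{theorem}

\begin{proof}
(i) The inequality follows from Proposition \ref{P:attain} with $n=0$. Under (H4), $\ov F(f,w)\le\ov F(f,0)$ and $\un F(f,w)\ge\un F(f,0)$. So $G=G^0$, and Theorem \ref{T:main} applies to $Y^0$.

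(ii) Fix $z,u,v$. By truncation we may assume that $|u|_\nu\le k$ and $v\le k$ for a constant $k$. For $y\in\mathbb Q$, solve pathwise
\[
X^y_t=y-\int_0^tf(s,X^y_s,z,u_s)\,ds+z\cdot B_t+\int_0^t\!\!\int_Eu_s(e)\,\tilde\mu(ds,de).
\]
As $A_T$ is bounded, Gronwall's lemma shows that $L=X^y-k\one_{[0,T)}$ satisfies (H1). For this payoff, $X^y$ solves the usual RBSDE with zero reflection. By hypothesis and Theorem \ref{T:main}, $\ov Y=X^y$. Comparing canonical decompositions, we get $\ov Z=z$, $\ov U=u$ and
\[
\ov G(Y)\,dt+d\ov K=f(t,X^y_t,z,u_t)\,dt,\qquad\text{so}\qquad\ov G(Y)\le f(\cdot,X^y,z,u).
\]
For $t<T$, Proposition \ref{P:explicit}(i) gives $C_t\supset[X^y_t-k,X^y_t]$. Thus $w_t=v_t(e_t)\one_{J\cap(0,T)}(t)$ belongs to $\ov{\mathcal W}(Y)$, and
\[
f(t,X^y_t,z,u_t-v_t)-\nu_t(v)\le f(t,X^y_t,z,u_t)\quad\text{a.e., for all }y\in\mathbb Q .
\]
For fixed $(\omega,t)$, the map $y\mapsto X^y_t$ is the flow of a Lipschitz ordinary differential equation, hence a homeomorphism of $\mathbb R$. The points $X^y_t$, $y\in\mathbb Q$, are therefore dense, and (H4) follows by continuity.
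\end{proof}

\subsection{The standard deviation principle with a rare default}

Let $\tau$ be exponential with rate $\gamma>0$ and independent of $B$, and let $\mathbb F$ be generated by $B$ and the default indicator. Take $f=-\kappa\sqrt{|z|^2+|u|_\nu^2}$ with $\kappa>\sqrt\gamma$. Put $k_\pm=\kappa\sqrt\gamma\pm\gamma>0$ and $q=k_-/(k_-+k_+)$. Before default let $L_t=q\one_{\{t=T\}}$. For $t\ge\tau$, consider the three payoffs in the table below. All are regulated and right-upper semi-continuous, as in \cite{EE}.

After default, the system is solved by $\ov Y_t=\sup_{s\ge t}L_s$ and $\un Y_t=\inf_{s\ge t}L_s$. This gives the set $C_\tau$ on $\{\tau<T\}$. Before default both components are deterministic, and each solves a Lipschitz reflected ordinary differential equation. By \eqref{default}, the equation for $\ov Y_t=y(t)$ is
\[
y'(t)=\min_{c\in C_\tau}\big\{k_-(c-y(t))^++k_+(y(t)-c)^+\big\},\qquad y(T)=q,
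\]
reflected at $0$. Since $k_+y\le k_-(1-y)$ for $y\le q$, we obtain
\[
\begin{array}{c|c|c}
L_t\ \text{for }t\ge\tau&C_\tau&V(0)\\\hline
1&\{1\}&\big(1-(1-q)e^{k_-T}\big)^+\\
\one_{\{t=\tau\}}&\{0,1\}&q\,e^{-k_+T}\\
\one_{\{t<T\}}&[0,1]&q
\end{array}
\]
The values increase strictly from top to bottom. In all three cases $\ov Y^0_\tau=1$, so the usual RBSDE returns the first value each time. The last two payoffs have the same best value and the same worst value at $\tau$, and yet $V(0)$ differs. Hence the right limits in the definition of $C$ cannot be dispensed with.

\subsection{Infinite activity}

Let $\mu$ be a Poisson measure whose intensity $\nu$ has no atoms and infinite mass. Take $f=\kappa\sqrt{|z|^2+|u|^2_\nu}$ with any $\kappa>0$, and $L_t=\one_{\{t=T\}}$. For $y\ge0$,
\[
\sup_{0\le v\le y,\ \nu(v)<\infty}\big\{\kappa|v|_\nu-\nu(v)\big\}=\frac{\kappa^2y}{4}.
\]
Indeed $|v|_\nu^2\le y\,\nu(v)$, and the bound is reached at $v=y\one_\Gamma$ with $\nu(\Gamma)=\kappa^2/4$. By Proposition \ref{P:explicit}(i), the system is solved by $\un Y=L$ and $\ov Y_t=e^{\kappa^2(T-t)/4}$. Thus $V(0)=e^{\kappa^2T/4}$, whereas the usual RBSDE gives $1$.

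\appendix
\section*{Appendix}

\subsection*{Proof of Lemma \ref{L:lin}}

Let first $g=0$, and put $\zeta=\sup_te^{\beta A_t}|L_t|\in L^2$. By \eqref{snell}, $e^{\beta A_t}|\ov Y_t|\le\E[\zeta|\mathcal F_t]$. Doob's inequality gives $Y[0]\in\mathcal S^2_{2\beta}$. For general $g,g'$, \eqref{snell} and the Cauchy--Schwarz inequality give
\[
e^{\beta A_t/2}|\delta\ov Y_t|\le\beta^{-1/2}\,\E\Big[\Big(\int_0^Te^{\beta A_s}|\delta g_s/\alpha_s|^2ds\Big)^{1/2}\,\Big|\,\mathcal F_t\Big].
\]
The same holds for $\delta\un Y$, so $\delta Y\in\mathcal S^2_\beta$.

For a scalar process $y$ with right-continuous part $y^*=y-\sum_{s<\cdot}\Delta_+y_s$, It\^o's formula for regulated semimartingales \cite[Theorem A.1]{KRS} reads
\begin{align*}
e^{\beta A_t}y_t^2={}&y_0^2+\int_0^te^{\beta A_s}\big(\beta y_s^2\,dA_s+2y_{s-}\,dy^*_s+d[y^*]^c_s\big)\\
&+\sum_{0<s\le t}e^{\beta A_s}|\Delta_-y_s|^2+\sum_{0\le s<t}e^{\beta A_s}\big(|\Delta_+y_s|^2+2y_s\Delta_+y_s\big).
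\end{align*}
We apply it up to stopping times which bound $A$, reduce the local martingale, and eventually equal $T$. Of the squared jumps we keep those on $J$, and we use \eqref{comp} after passing to the limit. For $g=0$ this gives
\[
\|\ov Y\|_\beta^2\le\E\sup_te^{\beta A_t}\ov Y_t^2+2\,\E\Big[\ov K_T\sup_te^{\beta A_t}|\ov Y_t|\Big]<\infty,
\]
and similarly for $\un Y$. For the difference, \eqref{sys}(ii) and (iii) imply $\delta\ov Y_-\,d(\delta\ov K^*)\le0$ and $\delta\ov Y\,\Delta_+\delta\ov K\le0$, with the reverse signs for the lower component. Hence
\[
(\beta-1)\,\E\int_0^Te^{\beta A}|\delta Y|^2dA+\|\delta Y\|_\beta^2\le2\,\E\int_0^Te^{\beta A}|\delta Y||\delta g|\,dt .
\]
The first estimate in \eqref{lin} follows by using
\[
2|\delta Y||\delta g|\le(\beta-1)\alpha^2|\delta Y|^2+\frac{|\delta g/\alpha|^2}{\beta-1}
\]
before removing the localization. The second follows from the Cauchy--Schwarz inequality.\qed

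\subsection*{BSDEs with stochastic Lipschitz driver}

Well-posedness of \eqref{bsde} is classical for large $\beta$; see \cite{EH,PR}. For our value of $\beta$ it follows by contraction: the first estimate in \eqref{lin} holds without reflection by the same proof, and (H2) gives $|\delta f|^2\le3\alpha^2|\delta X|_\alpha^2$. Uniqueness in $\mathcal S^2_\beta$ follows from part (i) below.

\begin{lemma}\label{L:bsde}
Let $f\in\mathfrak F$ and $\sigma\in\mathcal T_{[0,T]}$.
\begin{itemize}
\item[(i)] Let $X,X'\in\mathcal S^2_\beta$ solve BSDEs on $[\sigma,\rho]$ with drivers $f$ and $f+h$, where $h\in\mathcal G$. Then
\[
\E\big[e^{\beta A_\sigma}|X_\sigma-X'_\sigma|^2\big]\le\E\big[e^{\beta A_\rho}|X_\rho-X'_\rho|^2\big]+\|h\one_{(\sigma,\rho]}\|^2 .
\]
\item[(ii)] Let $\eta_k\in\mathcal T_{[\sigma,T]}$ tend to $\sigma$ a.s., and let $\xi_k$ be $\mathcal F_{\eta_k}$-measurable with $\E\sup_ke^{\beta A_{\eta_k}}\xi_k^2<\infty$. Then $\mathcal E^f_{\sigma,\eta_k}(\xi_k)-\E[\xi_k|\mathcal F_\sigma]\to0$ in $\mathbb L^2_\beta(\sigma)$.
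\end{itemize}
\end{lemma}

\begin{proof}
(i) By (H2), the difference $\delta f$ of the two drivers along the solutions satisfies
\[
2|\delta X||\delta f|\le5\alpha^2|\delta X|^2+|\delta Z|^2+|\delta U|_\nu^2+|h/\alpha|^2 .
\]
It\^o's formula shows that $e^{\beta A}|\delta X|^2+\int_\sigma^\cdot e^{\beta A}|h/\alpha|^2dt$ is a local submartingale on $[\sigma,\rho]$. Its supremum is integrable, and (i) follows.

(ii) Let $X=\mathcal E^f_{\cdot,\eta_k}(\xi_k)$ and $f^k=f(\cdot,X,Z,U)$. Then $|f^k|\le\varphi+\sqrt3\,\alpha|X|_\alpha$, so
\[
2|Xf^k|\le7\alpha^2X^2+|\varphi/\alpha|^2+\tfrac12|X|^2_\alpha .
\]
It\^o's formula gives
\[
\E\Big[\int_\sigma^{\eta_k}e^{\beta A}|X|^2_\alpha\,dt\,\Big|\,\mathcal F_\sigma\Big]\le2\,\E\Big[e^{\beta A_{\eta_k}}\xi_k^2+\int_0^Te^{\beta A}|\varphi/\alpha|^2dt\,\Big|\,\mathcal F_\sigma\Big].
\]
Hence $\E[\int_\sigma^{\eta_k}e^{\beta A}|f^k/\alpha|^2dt\,|\,\mathcal F_\sigma]\le\Xi$ for an integrable $\Xi$ that does not depend on $k$. By the Cauchy--Schwarz inequality,
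\[
e^{\beta A_\sigma}\big|X_\sigma-\E[\xi_k|\mathcal F_\sigma]\big|^2\le\frac{\Xi}{\beta}\,\E\big[1-e^{-\beta(A_{\eta_k}-A_\sigma)}\,\big|\,\mathcal F_\sigma\big].
\]
The right side tends to $0$ in $L^1$ by dominated convergence.
\end{proof}

\end{document}
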